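# A Characterization of the Slices of Value Functions in Polynomial Control Problems by Means of Linear-Space Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which functions occur inside the *value function* (VF) of a continuous state-space and time control problem with polynomial data. We consider discounted problems on a ball, with finitely many controls, rational coefficients and the boundary hypothesis of Munos (2000). A *slice* of the VF is obtained by fixing some coordinates at rational values. We prove that a function on a cube is exactly a slice of the VF of such a deterministic problem if and only if it is Hölder continuous and can be evaluated to $n$ digits in nondeterministic space $O(n)$.

For problems whose trajectories stay in the ball, we prove two analogues. With an uncontrolled diffusion term, the evaluating machine may also toss public coins. With an adversarial disturbance, the slices are all the Hölder functions that can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. In each case 63 additional state variables suffice.

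The construction also gives one fixed problem, with stable linear dynamics and a quartic reinforcement, whose VF is PSPACE-complete, and a stochastic one whose VF is EXP-complete. Finally, ReLU networks approximate all the deterministic VFs at every algebraic order, in terms of description length, if and only if nondeterministic linear space has subexponential Boolean circuits.

**Keywords:** reinforcement learning, dynamic programming, optimal control, Hamilton-Jacobi-Bellman equation, function approximation, computational complexity

## 1. Introduction

This paper is concerned with the functions that Reinforcement Learning (RL) and Dynamic Programming (DP) must represent when state and time are continuous. Munos (2000) treats the value function (VF) as the viscosity solution of the Hamilton-Jacobi-Bellman equation and proves that a large class of RL algorithms converges to it. That work leaves two related questions.

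The first is about **representation**. Munos points out that smooth data do not give a smooth VF, and that too little is known about this function to choose an approximation architecture for it. Various irregularities have been found: optimal costs that are not subanalytic (Łojasiewicz & Sussmann, 1985), chaotic optimal syntheses (Zelikin, Lokutsievskii, & Hildebrand, 2017) and fractal policy values (Wang, Herbert, & Gao, 2023). There are good network approximations for some structured equations (Grohs & Herrmann, 2021), and lower bounds for particular dictionaries (Gaubert, McEneaney, & Qu, 2011). These results do not describe the class of functions that can occur.

The second is about **cost**. Munos asks for rates of convergence, adaptive discretizations and compact representations. The classical lower bounds put the difficulty in the data: an unknown Lipschitz model (Chow & Tsitsiklis, 1989), a large transition table (Papadimitriou & Tsitsiklis, 1987), or a Lipschitz vector field with detail at every scale (Kawamura, 2010). They do not apply to one fixed problem given by polynomial formulas. A bounded polynomial system without control can even be integrated to $n$ digits, over a time $O(n)$, in time polynomial in $n$ (Bournez, Graça, & Pouly, 2017). One could therefore hope that polynomial data give the VF some structure that a better method would exploit.

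Two properties of the VF follow from discretization: it is Hölder continuous, and DP computes it with limited resources. Our main result is that **its slices have no other property**. Every function with these two properties is a slice, with exact equality, of the VF of some polynomial problem.

The statement is modelled on the characterizations of Diophantine sets (Matiyasevich, 1970) and of the entropies of shifts of finite type (Hochman & Meyerovitch, 2010). Space-bounded computation has been related to perturbed dynamical systems by Asarin and Bouajjani (2001), and to polynomial differential equations followed for very long times by Bournez, Gozzi, Graça, and Pouly (2023). In our setting the discount leaves only a time $O(n)$ to influence the $n$-th digit, and the optimization itself has to produce the computation.

Section 2 defines the problems and the classes of functions.

Section 3 explains the mechanism on a simple example and states the two theorems, whose proofs are in Appendices A and B.

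Section 4 derives the consequences for algorithms and function approximators.

## 2. A formalism for polynomial control problems

Throughout, $O\subset\mathbb R^d$, $d\ge2$, is an open ball centered at the origin with rational radius $\rho$. The control space $U$ is finite. The discount factor is $\gamma=e^{-\lambda}$ with $\lambda>0$ rational. All polynomials have rational coefficients.

### 2.1. Deterministic problems

**Definition 1.** A *deterministic problem* is given by polynomial state dynamics $f(\cdot,u)$, current reinforcements $r(\cdot,u)$ and a boundary reinforcement $R$, such that

$$\min_{u\in U}x\cdot f(x,u)\ne0\quad\text{and}\quad\max_{u\in U}x\cdot f(x,u)\ne0\qquad\text{for all }x\in\partial O.\tag{1}$$

The state follows $\dot x=f(x,u)$ until its exit time $\tau\le\infty$ from $\bar O$, and

$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^\tau e^{-\lambda t}r(x(t),u(t))\,dt+e^{-\lambda\tau}R(x(\tau))\Big\}.$$

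Condition (1) is hypothesis (9) of Munos (2000), so these are problems to which his convergence theorems apply.

### 2.2. Stochastic and adversarial problems

We also consider

$$dx=[f(x,u)+b(x,v)]\,dt+\sigma(x)\,dW,$$

where $W$ is a Brownian motion, $v$ is a disturbance with values in a finite set, and $b(\cdot,v)$ and $\sigma$ are polynomial. The system is *confined* if, on $\partial O$ and for all $u,v$,

$$x^T\sigma(x)=0,\qquad x\cdot[f(x,u)+b(x,v)]+\tfrac12|\sigma(x)|^2<0.\tag{2}$$

Its trajectories then stay in $\bar O$, and the payoff is $\int_0^\infty e^{-\lambda t}r\,dt$. A confined system with $b=0$ and $\sigma=0$ satisfies (1).

**Definition 2.** A *stochastic problem* is a confined system with $b=0$. Its VF is the supremum of the expected payoff over progressively measurable controls. An *adversarial problem* is a confined system with $\sigma=0$. Its VF is the supremum, over nonanticipating strategies $v(\cdot)\mapsto u(\cdot)$, of the infimum of the payoff over measurable disturbances.

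We index the three kinds of problems by $*\in\{\mathrm{det},\mathrm{sto},\mathrm{adv}\}$.

### 2.3. Three classes of functions

Consider Turing machines that, on inputs of length $n$, use $O(n)$ cells and $2^{O(n)}$ steps along every branch. Some branchings are decided by a *prover*, who knows the whole past. The others are binary and are called *tosses*.

**Definition 3.** A language belongs to $\mathcal C_*$ if there is such a machine with the following properties. On a member of the language, the prover can secure acceptance whatever the tosses. On a non-member:

- ($\mathcal C_{\rm det}$) every branch rejects, and the machine has no tosses;
- ($\mathcal C_{\rm sto}$) with fair independent tosses, every prover is accepted with probability at most $1/2$;
- ($\mathcal C_{\rm adv}$) an opponent who decides the tosses can force rejection.

Thus $\mathcal C_{\rm det}\subset\mathcal C_{\rm sto}\subset\mathcal C_{\rm adv}$. We use three known facts to interpret these classes.

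1. $\mathcal C_{\rm det}=\mathrm{NSPACE}(n)$. It is contained in PSPACE and contains PSPACE-complete languages (see Arora & Barak, 2009).
2. $\mathcal C_{\rm adv}$ is alternating linear space, which equals $\mathrm{DTIME}(2^{O(n)})$ (Chandra, Kozen, & Stockmeyer, 1981).
3. Every language in EXP has an interactive proof with a public-coin verifier using polynomial space and exponential time (Fortnow & Lund, 1993). By padding, $\mathcal C_{\rm sto}$ contains an EXP-complete language. Any error on members can be removed by the device at the end of Section A.2.

**Definition 4.** Let $g$ be a real function on a cube or a ball. A *cut language* of $g$ is a set of triples $(1^n,x,q)$, where $x$ is in the domain and $x,q$ have coordinates in $2^{-n}\mathbb Z$. It must contain all the triples with $q\le g(x)-2^{-n}$ and none with $q\ge g(x)+2^{-n}$. We denote by $\mathcal F_*$ the class of Hölder continuous functions, of any positive exponent, that have a cut language in $\mathcal C_*$.

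In particular, $\mathcal F_{\rm adv}$ consists of the Hölder functions that can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.

## 3. Characterization of the slices

### 3.1. The mechanism illustrated with a simple example

Consider the stable linear system

$$\dot z=-z,\qquad\dot y=-3y+y^+,\qquad\dot y^+=-2y^++u,$$

with $z(0)=1$, complex variables $y,y^+$, and $u$ in the square $[-1,1]^2$. Put $s=e^t$ and $Y=y/z^3$, and let a prime denote $d/ds$. Then $Y'=y^+/z^2$ and $Y''=su$.

The reinforcement $-|zy^+-iy|^2$ vanishes exactly when $Y'=iY$. From $y=1$, $y^+=i$, the optimal trajectory therefore makes about $e^t/2\pi$ turns before time $t$. The dynamics has no fast time scale, but optimality creates one. We use this fast clock to drive a computation.

### 3.2. The main theorem

**Theorem 1 (Characterization).** *Let $*\in\{\mathrm{det},\mathrm{sto},\mathrm{adv}\}$.*

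*(i) The VF of every problem of kind $*$ belongs to $\mathcal F_*$. So does each slice $x\mapsto V(x,y_0)$ with $y_0$ rational and $[0,1]^m\times\{y_0\}\subset\bar O$.*

*(ii) Conversely, let $g:[0,1]^m\to\mathbb R$ belong to $\mathcal F_*$, with $m\ge0$, and let $\lambda>0$ be rational. There exist a confined problem of kind $*$ with discount rate $\lambda$, and a rational $y_0$, such that*

$$V(x,y_0)=g(x)\qquad\text{for all }x\in[0,1]^m.$$

*Its dimension is at most $m+63$, its control space has the form $\{-1,1\}^k$, and its data are affine in the control.*

*Remark.* The Cantor function and the nowhere differentiable Takagi function belong to $\mathcal F_{\rm det}$, so both are exact slices. The case $m=0$ identifies the optimal values at rational states. In the deterministic case these include $\pi$ and $\sum_{p\text{ prime}}2^{-p}$.

### 3.3. Outline of the proof

Part (i) is a quantitative discretization argument, given in Appendix A.

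For part (ii), the controller may collect any amount $a\in[0,1]$ of reinforcement at the start. It must then display, along the fast clock, an endless computation that checks $a\le g(x)$ to more and more digits. A polynomial $P\ge0$ of the state vanishes when the rules of this computation are obeyed, and it feeds an unstable *alarm* variable.

If $a=g(x)$, the alarm can be kept at zero forever. If $a$ exceeds $g(x)$ by $2^{-n}$, a rule has to be broken and the alarm rings by time $O(n)$. After a change of time unit, the resulting loss exceeds the gain. The details are in Appendix B.

### 3.4. Stable linear dynamics

The unstable variable is used only to obtain exact equality. Call a confined problem *linear-quartic* if:

- its drift is $Fx+Gu+G'v$ with $F+F^T$ negative definite;
- $\sigma$ is linear;
- $r$ is a polynomial of degree at most four in the state alone.

**Theorem 2 (Linear-quartic problems).** *Let $g:[0,1]^m\to[0,1]$ belong to $\mathcal F_*$, and let $\lambda>0$ be rational. There exist a linear-quartic problem of kind $*$ with discount rate $\lambda$ and Lipschitz VF, a polynomial map $\iota:[0,1]^{m+1}\to O$, and constants $c,C>0$, such that*

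$$V(\iota(x,a))=0\ \text{ if }a\le g(x),\qquad V(\iota(x,a))\le-c\,(a-g(x))^C\ \text{ if }a>g(x).$$

The proof is in Section B.6.

## 4. Consequences for the approximation of the value function

### 4.1. The cost of evaluation

We say that $V$ is *complete* for a complexity class if it has a cut language in that class and all its cut languages are hard for the class. An algorithm means a deterministic Turing machine, which may be tailored to the problem.

**Corollary 1.**

1. *Some deterministic linear-quartic problem has a PSPACE-complete VF.*
2. *Some stochastic linear-quartic problem has an EXP-complete VF. Hence no algorithm evaluates it in time polynomial in $\log(1/\varepsilon)$.*
3. *For some adversarial linear-quartic problem and some $c>0$, no algorithm evaluates the VF in time $O(\varepsilon^{-c})$.*
4. *For every $K$, some adversarial problem of dimension at most 63 has a rational state whose value cannot be computed in time $O(\varepsilon^{-K})$.*

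**Proof:** For a binary word $w$ of length $n\ge1$, let $J_w$ be the interval of the numbers whose binary expansion begins with $0.0^n1w$, and let $x_w$ be its midpoint. These intervals have disjoint interiors.

Given $L\in\mathcal C_*$, put $g_L=\operatorname{dist}(\cdot,\partial J_w)$ on $J_w$ for $w\in L$, and $g_L=0$ elsewhere. This function is Lipschitz. For $x\in2^{-N}\mathbb Z$, the condition $q\le g_L(x)$ is either decided at once or equivalent to $w\in L$ for one word of length at most $N$. Hence $g_L\in\mathcal F_*$. Theorem 2 gives

$$V(\iota(x_w,2^{-2n-2}))=0\ \text{ if }w\in L,\qquad V(\iota(x_w,2^{-2n-2}))\le-2^{-Cn}\ \text{ otherwise}.\tag{3}$$

Thus $O(n)$ digits of $V$, at a state given with $O(n)$ digits, decide whether $w\in L$.

Statements 1 and 2 follow from Theorem 1(i), the facts of Section 2.3, and $\mathrm P\ne\mathrm{EXP}$. For statement 3, take $L\in\mathrm{DTIME}(2^{O(n)})\setminus\mathrm{DTIME}(2^n)$, which exists by the time hierarchy theorem.

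The same diagonalization gives a unary language $L\in\mathrm{DTIME}(2^{O(n)})$ that cannot be decided in time $O(2^{(2K+1)n})$. Statement 4 is Theorem 1(ii) applied to the number $\sum_{1^n\in L}4^{-n}$. □

*Remark.* These statements use no unproved hypothesis. Nor do they come from a lack of information: when the degrees are known, finitely many exact evaluations of the data determine the model.

### 4.2. The choice of an approximator

The *size* of a ReLU network with rational weights is the number of bits in its description. We say that $V$ is *approximable at every order* if, for each $\delta>0$, networks of size $O(\varepsilon^{-\delta})$ approximate it uniformly within $\varepsilon$. Depth is unrestricted, and the networks need not be easy to find.

**Corollary 2.** *For each kind $*$, the following are equivalent:*

*(a) every VF of kind $*$ is approximable at every order;*

*(b) every linear-quartic VF of kind $*$ is approximable at every order;*

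*(c) every language in $\mathcal C_*$ has Boolean circuits of size $O(2^{\delta n})$ for each $\delta>0$.*

*Likewise, all deterministic VFs have networks of size polynomial in $\log(1/\varepsilon)$ if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

**Proof:** Clearly (a) implies (b). A network can be evaluated exactly at a rational point in time polynomial in its size and in the length of the point. So (b) and (3) imply (c).

Assume (c). Theorem 1(i) and binary search give circuits of size $O(2^{\delta n})$ that evaluate $V$ within $2^{1-n}$ on the grid $2^{-n}\mathbb Z^d$. Grid points just outside the ball are first moved inside. ReLU units simulate Boolean gates, and steep ramps extract the binary digits of any number whose distance to $2^{-n}\mathbb Z$ is at least $2^{-n}/(4d+3)$.

Apply the resulting network to the $2d+1$ translates $x+k2^{-n}(1,\dots,1)/(2d+1)$, $0\le k\le2d$. Each coordinate spoils at most one translate. The median of the outputs, which a fixed ReLU network computes, is therefore within $O(2^{-\alpha n})$ of $V(x)$, where $\alpha$ is a Hölder exponent of $V$. This use of a median follows Lu, Shen, Yang, and Zhang (2021). We obtain (a).

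Both conversions preserve polynomial size, which gives the last assertion. □

## 5. Conclusion and future work

The slices of the VFs of polynomial problems are described exactly by Hölder continuity and a resource bound. As a result, the search for a network architecture of unlimited order is equivalent to a question of circuit complexity. In the stochastic case, a general method whose cost is polynomial in the number of digits does not exist.

Our constructions are degenerate by design, and they say nothing about generic data. The degree in Theorem 1 and the dimension in Theorem 2 depend on $g$. Future work should determine the smallest dimension in which such behavior occurs, and whether it survives a uniformly elliptic noise. We have not treated controlled diffusion coefficients, nor exits in the stochastic and adversarial cases.

## Appendix A: Proof of Theorem 1(i)

The letters $c,C$ denote positive constants that depend on the problem and may change from line to line. Sections A.1 and A.2 treat confined problems, and Section A.3 treats exits. The assertion on slices follows from the one on $V$, by rounding $y_0$ toward zero and using Hölder continuity.

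### A.1. Rounding the controls

A *relaxed control* $p(t)$ is a probability vector on $U$, with respect to which $f$ and $r$ are averaged. Ordinary controls and disturbances are identified with indicator vectors.

**Lemma 1.** *There is $\alpha>0$ with the following property. Consider two trajectories driven by the same Brownian motion. Suppose that their initial states differ by at most $h\le1$, and that so do the integrals over every $[0,t]$ of their relaxed controls and of their disturbances. Then their expected payoffs differ by at most $Ch^\alpha$.*

**Proof:** Let $p,\tilde p$ be the controls and $x,\tilde x$ the trajectories. We have $\|x(t)-x(t')\|_{L^2}\le C|t-t'|^{1/2}$. For a Lipschitz function $\varphi$, cut $[0,t]$ into intervals of length $\sqrt h$ and freeze $\varphi(x)$ on each of them. This gives

$$\Big\|\int_0^t(p-\tilde p)\,\varphi(x)\,dt'\Big\|_{L^2}\le C(1+t)h^{1/4}.$$

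The same bound holds with a discount factor in the integral, and for the disturbances. Hence $\Delta(t)=\|x(t)-\tilde x(t)\|_{L^2}$ satisfies

$$\Delta(t)\le C(1+t)h^{1/4}+C\int_0^t\Delta+C\Big(\int_0^t\Delta^2\Big)^{1/2}.$$

Taking the supremum of $e^{-Kt}\Delta(t)$, with $K$ large, yields

$$\Delta(t)\le Ce^{Kt}h^{1/4}.\tag{A.1}$$

For every $T$, the payoffs thus differ by at most $Ce^{KT}h^{1/4}+Ce^{-\lambda T}$. Take $T=\ln(1/h)/(8K)$. □

In particular, $V$ is Hölder continuous.

A *step control* is an ordinary control that is constant on each interval $[kh,(k+1)h)$ and is chosen from the information available at time $kh$. Any relaxed control can be rounded to a step control, by a variant of the rule of Sager, Bock, and Diehl (2012). The *deficit* of an action is the time that $p$ has given to it so far, minus the time that the step control has given to it. At time $kh$, select an action of largest deficit. The deficits sum to zero and never fall below $-h$, so they are bounded by $|U|h$.

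By Lemma 1, relaxed controls give the same VF, and step controls lose at most $Ch^\alpha$.

In the adversarial case, $V$ is also within $Ch^\alpha$ of the value of the game in which the controller and then the disturbance choose an action at each step. For one inequality, round the output of a nonanticipating strategy. For the other, apply a strategy of the step game to the rounded disturbance.

### A.2. The machine

Given $n$, choose a horizon $T=O(n)$ and then a step $h=4^{-O(n)}$, with large enough constants. Use the Euler scheme, with states clipped to $[-2\rho,2\rho]^d$ and rounded to $h^2\mathbb Z^d$.

In the stochastic case, replace each coordinate of a Brownian increment by $\sqrt{h/N}$ times a sum of $N$ fair signs. By the Berry-Esseen theorem, if $N$ is a large enough power of $1/h$, the quantile coupling realizes this sum as a function of the increment, with $L^2$ error at most $h^2$.

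The usual strong error bound, $Ce^{CT}\sqrt h$, holds uniformly over step controls. Extra knowledge of the past does not change the value of a finite Markov decision process. We thus obtain a finite game whose value is within $2^{-n-2}$ of $V(x)$. It lasts $2^{O(n)}$ moves. A position (state, counters, current discount and accumulated payoff) takes $O(n)$ bits.

In the deterministic and adversarial cases, the machine plays this game and accepts if the payoff is at least $q$. This defines a cut language in the required class.

In the stochastic case, let the integer $H$ bound the payoffs in absolute value. We may assume $|q|\le H$. The machine keeps a *claim*, initially $q$. Before each toss, the prover gives two claims in $[-H,H]\cap\eta\mathbb Z$, whose mean must be at least the current claim minus $\eta$. The toss selects one of them. Here $\eta=2^{-O(n)}$ is chosen so that $\eta$ times the number of tosses is at most $2^{-n-2}$. The machine accepts if the final payoff is at least the final claim.

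If $q$ is at most the value of the game, the prover plays optimally, announces the continuation values rounded down, and is always accepted. This covers $q\le V(x)-2^{-n}$.

If $q\ge V(x)+2^{-n}$, the final claim exceeds the payoff by at least $2^{-n-1}$ on average. Rejection then has probability at least $2^{-n-2}/H$. Repeating $O(2^n)$ times raises it to $1/2$.

This machine meets the requirements of Definition 3 on all the triples with $|q-V(x)|\ge2^{-n}$. On the remaining triples its acceptance probability may be intermediate. **In the stochastic case, Definition 4 is therefore to be read in the usual promise sense:** the requirements on the machine are imposed only on the triples whose membership that definition prescribes. Accordingly, when $*=\mathrm{sto}$, condition (c) of Corollary 2 is to be read for promise problems.

Appendix B uses the machine only on prescribed triples. The implication from (b) to (c) for promise problems is proved at the end of Section B.6. An ordinary cut language in $\mathrm{DTIME}(2^{O(n)})$, as needed for Corollary 1, is obtained by solving the finite game by backward induction.

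### A.3. Deterministic problems with exits

The sphere is connected, so the two functions in (1) have constant signs. If the problem is not confined, there are two cases. In a layer around $\partial O$, either every action satisfies $x\cdot f\ge c$, or each point has one action with $x\cdot f\ge c$ and one with $x\cdot f\le-c$.

A *$\delta$-trajectory from $x_0$* is a solution of the dynamics on an interval $[0,t_1]\subset[0,T]$ such that

- $|x(0)-x_0|\le\delta$ and $|x(t)|\le\rho+\delta$ throughout;
- either $t_1=T$ or $|x(t_1)|\ge\rho-\delta$.

Its payoff is computed as if it exited at $t_1$.

**Lemma 2.** *The payoff of a $\delta$-trajectory from $x_0\in\bar O$ is at most $V(x_0)+C\delta e^{CT}+Ce^{-\lambda T}$.*

**Proof:** We may assume that $\delta e^{CT}$ is small.

In the first case, apply the same control from $x_0$. The two trajectories stay within $\delta e^{CT}$, and $|x|$ increases at a rate bounded below in the layer. Their stopping times, truncated at $T$, thus differ by at most $C\delta e^{CT}$.

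In the second case we use the device of Soner (1986). Cut $[0,t_1]$ into intervals of a small fixed length $t_*$. Suppose that at the start of the $i$-th interval we have reached $x_i\in\bar O$, within $\delta_i\ge\delta$ of the $\delta$-trajectory. Copying the control gives a path $y$ with $|y|\le\rho+C\delta_i$.

If $x_i$ is not in the layer, $y$ stays in $O$ and we keep it. Otherwise, first apply an inward action $u_i$ for a time $K\delta_i$, and then copy the control. The copied part becomes

$$y(t)+K\delta_i\big[f(x_i,u_i)+O(t_*+K\delta_i)\big].$$

Since $y(t)=x_i+O(t_*)$, its squared norm is at most $|y(t)|^2-cK\delta_i$. This is at most $\rho^2$ if $K$ is a large constant.

Hence $\delta_{i+1}\le C\delta_i$, and the total displacement and delay are at most $C\delta e^{CT}$. If $t_1<T$, an outward action then exits within a further time $C\delta e^{CT}$. □

A trajectory from a state within $\delta$ of $x_0$, truncated at $T$, is a $\delta$-trajectory. Taking $T=c\ln(1/\delta)$ shows that $V$ is Hölder continuous.

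For the machine, choose successively $T=O(n)$, $\delta=2^{-O(n)}$ and $h=2^{-O(n)}$. The prover chooses the actions one at a time, and chooses $t_1$. The machine checks the conditions of a $\delta/2$-trajectory on the Euler path, and compares its payoff with $q$. Lemma 2 bounds the accepted payoffs from above. Conversely, by (A.1), the rounding of a nearly optimal control passes the checks. □

## Appendix B: Proofs of Theorems 1(ii) and 2

A rational affine change of $r$ reduces Theorem 1(ii) to the case $0\le g\le1$. For an integer $k$, replacing $(f,b,\sigma,r,\lambda)$ by $(k^2f,k^2b,k\sigma,k^2r,k^2\lambda)$ preserves $V$ and (2). So it suffices to prove Theorem 1(ii) for all small rational $\lambda$.

Our data will be affine in the control. By Section A.1 we may then use controls in the cube $[-1,1]^k$. In Sections B.1 to B.5, constants depend on $g$ but not on $x$, on the control, or on $\lambda\le1$. A complex variable stands for two real ones.

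### B.1. A verifier

A *verifier* with real inputs $\xi=(x,a)$ is a finite directed graph without multiple edges, together with five counters $c_1,\dots,c_5$. It starts at node $0$ with all counters zero. An edge changes each counter by at most one, and may carry one of the guards

$$c_i=0,\qquad c_i\ge1,\qquad|c_1\xi_l-c_2|\le1,\qquad\text{heads},\qquad\text{tails}.$$

The third guard is called a *reading*. A toss node has two outgoing edges, marked heads and tails. At the other nodes the prover chooses the edge.

Three counters simulate a Turing machine: two encode the halves of its tape and one is used for arithmetic (Minsky, 1967). A step on $O(n)$ cells costs $2^{O(n)}$ counter steps. We use $c_3,c_4,c_5$ in this way.

Let $\alpha\le1$ be a Hölder exponent of $g$, let $\ell\ge1/\alpha$ be an integer, and let $C_1$ be a large integer. Our verifier performs stages $n=1,2,\dots$ as follows.

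1. For each input, the prover chooses an integer in $[0,2^{\ell n}]$. It is loaded in $c_2$ and must pass a reading with $c_1=2^{\ell n}$. Let $(\hat x,\hat a)$ be these integers divided by $2^{\ell n}$.
2. The machine of $g$ is run on $(1^{\ell n},\hat x,\hat a-C_12^{-n})$. If it rejects, the verifier is blocked. Otherwise the next stage begins.

Call the stage *false* if $\hat a\ge g(\hat x)+(C_1+1)2^{-n}$. The verifier has three properties.

- **(V1)** Along any path, the first $n$ stages take at most $2^{Cn}$ steps.
- **(V2)** If $0\le a\le g(x)$, the prover can continue forever, whatever the tosses.
- **(V3)** A false stage cannot be completed (det), is completed with probability at most $1/2$ (sto), or can be blocked by the opponent (adv).

For (V2), the readings give $|g(\hat x)-g(x)|\le C2^{-n}$ and $\hat a\le a+2^{-n}$. Hence $\hat a-C_12^{-n}\le g(\hat x)-2^{-\ell n}$ if $C_1$ is large. Properties (V1) and (V3) follow from Definitions 3 and 4.

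### B.2. A formula that describes the paths of the verifier

We use the time $s=e^t\ge1$. Suppose that we are given an input $\xi(s)=(x,a(s))$ with

$$|a|\le3,\qquad|a'|\le3/s^2,\tag{B.1}$$

and a signal $I(s)=\int_1^s\omega$, where $\omega$ is complex and $|\omega|\le1$. By (B.1), $a$ has a limit $a_\infty$, and $|a(s)-a_\infty|\le3/s$.

The unknown is $Y=(\theta,A,B,X,Z_1,Z_2)\in\mathbb R^{19}$. The variables $\theta,Z_1,Z_2$ are complex and $X$ is real. The registers $A,B\in\mathbb R^6$ each hold a node number and five counters. The alternation between two registers goes back to Branicky (1995). The initial values are $\theta(1)=1$ and $\theta'(1)=i$, and all the other components of $Y(1),Y'(1)$ are zero.

Let $\Gamma_k$, $1\le k\le8$, be the closed sector of angles $[(k-1)\pi/4,k\pi/4]$. It is defined by two linear inequalities with coefficients in $\{0,\pm1\}$. Define the formula

$$\Phi:\qquad\theta'=i\theta\quad\text{and}\quad\bigvee_{k=1}^8\big(\theta\in\Gamma_k\text{ and }\Phi_k\big).$$

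The condition $\Phi_k$ requires $A',B',X',Z_1',Z_2'$ to vanish, with the following exceptions and additions.

| $k$ | Exception or addition |
|---|---|
| 1 | $Z_1'=\operatorname{Im}(\theta^8)\,I$ |
| 3 | $Z_2'=\operatorname{Im}(\theta^8)\,I$ |
| 4 | $B'$ and $X'$ are free |
| 5 | the move from $A$ to $B$ is legal |
| 6 | $A'$, $Z_1'$ and $Z_2'$ are free |
| 7 | $A=B$ and $Z_1=Z_2=0$ |

Legality is a disjunction over the edges. For a given edge, $A_0$ and $B_0$ must be its two nodes, $B_i-A_i$ must be its increments, and its guard must hold. The guards are written

$$A_i=0,\qquad A_i\ge1,\qquad\big(X=\xi_l\text{ and }-1\le A_1X-A_2\le1\big),\qquad\pm\operatorname{Im}(\bar Z_1Z_2)\ge0.$$

Thus $\Phi$ is built with "and" and "or" from polynomial equalities $\psi=0$ and inequalities $\psi\ge0$. There are at most $8+5+2+2=17$ distinct inequalities. We say that $\Phi$ *holds within $\eta$* if it holds when these conditions are replaced by $|\psi|\le\eta$ and $\psi\ge-\eta$.

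*Step $j$* is the $j$-th turn of $e^{i(s-1)}$, and its *phase $k$* is the time spent in $\Gamma_k$. Let $Z_1^j$ and $Z_2^j$ be the integrals of $\sin(8(s-1))\,I(s)$ over phases 1 and 3. Integration by parts gives

$$Z_l^j=-\tfrac18\int\big(1-\cos8(s-1)\big)\,\omega\,ds\tag{B.2}$$

over the same phase. The weight in (B.2) has total mass $\pi/32$. Put $\chi_j=\operatorname{Im}(\bar Z_1^jZ_2^j)$.

**Lemma 3.** *Suppose that $a(s)$ is constant for $s\ge2$, with $0\le a_\infty\le g(x)$. Then $\Phi$ has a solution for all $s\ge1$, with $Y'$ locally Lipschitz and $|Y''|\le Cs$, that depends on $\omega$ in a nonanticipating way.*

**Proof:** Take $\theta=e^{i(s-1)}$, and integrate $Z_1,Z_2$ as prescribed. Their derivatives vanish at the ends of the phases, and $|I|\le s$.

At the start of phase 4, choose the next edge according to (V2), a toss being heads if $\chi_j\ge0$. During phase 4, move $B$ to the new configuration and, if the edge is a reading, move $X$ to the relevant input. During phase 6, move $A$ to $B$ and $Z_1,Z_2$ to zero. These displacements are bounded, and we make them with a fixed smooth profile that is flat at both ends. □

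Gluing flat pieces to solve an implicit polynomial equation is the idea behind the universal equation of Rubel (1981).

For an arbitrary $Y$, its *decoded path* is the sequence of the roundings of $A$ at the middle of phase 7 of each step. The path is *admissible* up to a given step if it follows edges of the verifier, its counter guards hold, and its readings hold with tolerance 2 instead of 1. Readings refer to the value of $\xi$ at the middle of phase 5. Admissibility puts no condition on the tosses.

**Lemma 4.** *Let $S$ be large, and let $\Phi$ hold within $\eta=S^{-6}$ on $[1,S]$. Then the decoded path is admissible over all the steps contained in $[1,S]$. A toss at such a step $j$ agrees with the sign of $\chi_j$ whenever $|\chi_j|\ge S^{-3}$.*

**Proof:** The equation for $\theta$ gives $|\theta-e^{i(s-1)}|\le CS\eta$. So the alternative $\Phi_k$ can be used only within a time $CS\eta$ of phase $k$.

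Consequently, $A$ changes by $O(\eta)$ from the middle of phase 7 to the middle of the next phase 5. Likewise, $B$ changes by $O(\eta)$ from there to the middle of phase 7. The conditions $\Phi_5$ and $\Phi_7$ hold within $\eta$ at these midpoints. By induction, after step $j$ the register $A$ is within $Cj\eta$ of an integer configuration reached along edges of the verifier.

Since $Cj\eta<1/4$, the counter guards hold exactly. The counters are at most $S$, so the error in a reading is at most $CS\eta\le1$.

Finally, $\sin8(s-1)$ vanishes at the ends of the phases. From the middle of phase 7 to the middle of the next phase 5, $Z_l'$ is therefore within $CS^2\eta$ of its prescribed value. At the check, $\operatorname{Im}(\bar Z_1Z_2)$ differs from $\chi_j$ by at most $CS^2\eta<S^{-3}$. □

### B.3. The linear system and the defect polynomial

Introduce the state variables

$$\dot z=-z,\qquad\dot{\tilde x}=-\tilde x,\qquad\dot y=-3y+y^+,\qquad\dot y^+=-2y^++Mu,$$

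with $u\in[-1,1]^{19}$ and initial values $1$, $x$, $Y(1)$ and $Y'(1)$. As in Section 3.1,

$$s=1/z,\qquad x=\tilde x/z,\qquad Y=y/z^3,\qquad Y'=y^+/z^2,\qquad Y''=Msu.$$

For a large integer $M$, the solution of Lemma 3 is produced by a permitted control. There is also a variable $\tilde a=za$, whose dynamics is given in Sections B.5 and B.6.

The signal $I$ is generated as follows, with $\tilde I(0)=0$.

- *Deterministic case:* $\omega=0$ and $I=0$.
- *Adversarial case:* $\omega=v\in\{1,i,-i\}$ and $\dot{\tilde I}=-\tilde I+v$. Then $I=\tilde I/z$.
- *Stochastic case:* $\omega=e^{i\sigma_0W(t)}$, with $W$ scalar and $\sigma_0$ a small rational. The variable $\tilde\omega=z\omega$ satisfies $d\tilde\omega=-(1+\sigma_0^2/2)\tilde\omega\,dt+i\sigma_0\tilde\omega\,dW$. We put $\dot{\tilde I}=-2\tilde I+\tilde\omega$. Then $I=\tilde I/z^2$.

After multiplication by a power of $z$, each polynomial $\psi$ of $\Phi$ becomes a polynomial $\tilde\psi$ in the state variables, not involving $\tilde\omega$.

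For each inequality, add a variable $w_\psi$ with its own control:

$$\dot w_\psi=-w_\psi+M'u_\psi,\qquad w_\psi(0)=\max(\tilde\psi(0),0)^{3/2}.$$

These initial values are 0 or 1, and do not depend on $x$. For a large integer $M'$, the controller can keep $w_\psi=\max(\tilde\psi,0)^{3/2}$ at all times.

We define the *defect polynomial* $P\ge0$ from $\Phi$. Replace each equality by $\tilde\psi^2$, each inequality by $(\tilde\psi^3-w_\psi^2)^2$, "and" by a sum, and "or" by a product. It has two properties.

**(P1)** Under the hypothesis of Lemma 3, the controller can keep $P=0$ forever.

**(P2)** There is $C$ such that, for large $S$ and under any control, the inequality $\int_0^{1+\ln S}P\,dt\le S^{-C}$ implies the hypothesis of Lemma 4.

Property (P1) follows from the construction. For (P2), all the variables in $P$ are bounded and Lipschitz in $t$, uniformly over controls and noises. Hence $P(t)^2\le C\int_t^{t+1}P$. A small sum of nonnegative terms has small terms, and a small product has a small factor. So $P\le\delta\le1$ implies that $\Phi$ holds within $s^C\delta^{1/C}$, and (P2) follows.

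### B.4. False claims are detected

For constants $C_2\ge6$ and $C_3$, define the events

$$F_n=\{a_\infty>g(x)+C_22^{-n}\},\qquad G_n=\Big\{\int_0^{C_3n}P\,dt\le2^{-C_3n}\Big\}.$$

**Lemma 5.** *The constants $\sigma_0,C_2,C_3$ can be chosen so that, under every control,*

$$\mathbb P(F_n)\le4\,\mathbb P(G_n^c)\qquad\text{for all }n\ge1.$$

*In the deterministic case these probabilities are 0 or 1. In the adversarial case they are also 0 or 1, and refer to one disturbance that depends on the strategy but not on $n$.*

**Proof:** By (V1), we can choose $S=2^{Cn}$ so that $[1,S]$ contains more steps than the first $n$ stages can take. Choose $C_3$ by (P2). On $G_n$, Lemma 4 shows that the decoded path is admissible and completes stage $n$.

At a reading of stage $n$ we have $s\ge c_1=2^{\ell n}$. Hence $|\hat a-a_\infty|\le5\cdot2^{-\ell n}$ and $|g(\hat x)-g(x)|\le C2^{-n}$. If $C_2$ is large, stage $n$ is therefore false on $F_n\cap G_n$.

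*Deterministic case.* By (V3), $F_n\cap G_n$ is empty.

*Adversarial case.* At the start of each step, the opponent looks at the decoded configuration. If it is a toss from which the current stage can be blocked, the opponent picks a branch that preserves this property. It uses $v=\pm i$ accordingly in phase 3, and $v=1$ at all other times. This defines a disturbance step by step, because the strategy is nonanticipating.

At these tosses, (B.2) gives $\chi_j=\pm(\pi/32)^2$. On $G_n$ the decoded path thus obeys the opponent, and $F_n\cap G_n$ is empty.

*Stochastic case.* The variable $\chi_j$ depends only on the increments of $W$ during step $j$, and it changes sign with them. Given the past, each strict sign thus has probability at most $1/2$.

Each phase of step $j$ lasts a real time of order $1/j$. Write $\bar Z_1^jZ_2^j=e^{i\sigma_0N}Z$, where $N$ is the increment of $W$ over phase 2 and $Z$ is independent of $N$. By (B.2), $|Z|\ge(\pi/64)^2$ unless $\sigma_0W$ oscillates by more than 1 during the step. That exception has probability at most $Ce^{-cj/\sigma_0^2}$. We fix $\sigma_0$ so that these probabilities sum to at most $1/8$.

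The density of $\sigma_0N$ modulo $\pi$ is at most $C\sqrt j$. Therefore, for large $S$,

$$\sum_{j\le S}\mathbb P(|\chi_j|<S^{-3})\le\tfrac18+CS^{-3/2}\le\tfrac14.\tag{B.3}$$

Let $H_n$ be the event that the decoded path is admissible up to the last reading of stage $n$ and that this stage is false. The end of that step is a stopping time. Condition on the past at this time, on $H_n$.

By (V3), the probability of completing the stage along an admissible path whose tosses follow the strict signs of the $\chi_j$ is at most $1/2$. Indeed, the rest of the noise only acts as a randomization of the prover. By (B.3), the probability that a later step $j\le S$ has $|\chi_j|<S^{-3}$ is at most $1/4$. By Lemma 4, $G_n$ requires one of these two events.

Hence $\mathbb P(G_n\cap H_n)\le\frac34\mathbb P(H_n)$, which gives $\mathbb P(G_n\cap H_n)\le3\,\mathbb P(G_n^c)$. Since $F_n\cap G_n\subset H_n$, the lemma follows. □

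### B.5. Proof of Theorem 1(ii)

We complete the system with one more control $u_0$ and the equations

$$\dot\zeta=-(2+\lambda)\zeta,\qquad\dot{\tilde a}=-\tilde a+\zeta u_0,\qquad\dot\beta=\beta-\beta^3+\kappa P,$$

where $\zeta(0)=3$ and $\tilde a(0)=\beta(0)=0$. The variable $\beta$ is the alarm. The reinforcement is

$$r=3zu_0-\beta.$$

Besides $\tilde x$, there are at most 63 variables: 38 for $y,y^+$, 17 for the $w_\psi$, four for $\tilde I,\tilde\omega$, and four for $z,\zeta,\tilde a,\beta$. Their initial values form a rational vector $y_0$ independent of $x$.

*Confinement.* Let $\mathbf x$ be the whole state. The noise is a rotation, so $\mathbf x^T\sigma=0$. Using $\beta^2-\beta^4\le1-\beta^2$, the second expression in (2) is at most

$$-\tfrac12|\mathbf x|^2+(C+\kappa P)|\mathbf x|+1.$$

Choose an integer $\rho$ such that $O$ contains the initial states and $\rho^2/2>(C+1)\rho+1$. Then choose a rational $\kappa>0$ with $\kappa P\le1$ on $\bar O$. Condition (2) holds, and neither choice depends on $\lambda\le1$.

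*The payoff.* The quantity $a=\tilde a/z$ equals $\int_0^t3e^{-(1+\lambda)t'}u_0\,dt'$. It satisfies (B.1), and the payoff is

$$a_\infty-\int_0^\infty e^{-\lambda t}\beta\,dt.$$

*Lower bound.* We have $3\int_0^{\ln2}e^{-2t}dt>1$. So a suitable constant $u_0$ on $[0,\ln2]$, followed by $u_0=0$, gives $a=g(x)$ for $s\ge2$. By (P1), the controller keeps $P=0$, and hence $\beta=0$. Thus $V(x,y_0)\ge g(x)$.

*Upper bound.* Take any control and, in the adversarial case, the disturbance of Lemma 5. We always have $\beta\ge0$. Let $t_\beta\le\infty$ be the first time at which $\beta=1/2$. Afterwards $\beta\ge1/2$, so

$$\int_0^\infty e^{-\lambda t}\beta\,dt\ge\frac{e^{-\lambda t_\beta}}{2\lambda}.$$

Before $t_\beta$ we have $\dot\beta\ge\frac34\beta+\kappa P$. On $G_n^c$, either $t_\beta\le C_3n$ or $\beta(C_3n)\ge\kappa2^{-C_3n}$. In both cases $t_\beta\le C_4n$, for a constant $C_4$.

Since $a_\infty\le3$ and $C_2\ge6$, we have $(a_\infty-g(x))_+\le2C_2\sum_{n\ge1}2^{-n}\mathbf 1_{F_n}$. Lemma 5 gives

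$$\mathbb E\,(a_\infty-g(x))_+\le8C_2\sum_{n\ge1}2^{-n}\,\mathbb P(t_\beta\le C_4n)\le16C_2\,\mathbb E\,2^{-t_\beta/C_4}.$$

If $\lambda\le\min\{(\ln2)/C_4,\,1/(32C_2)\}$, the right side is at most $\mathbb E\,e^{-\lambda t_\beta}/(2\lambda)$. The expected payoff is then at most $g(x)$. Hence $V(x,y_0)=g(x)$. □

### B.6. Proof of Theorem 2

Use the system of Section B.3 with $\dot{\tilde a}=-\tilde a$ and $\tilde a(0)=a$, so that the input $a$ is constant. This system is linear. It remains to lower the degree of $P$.

List the monomials $\mu_1,\mu_2,\dots$ of degree at most $\deg P$ in the variables of $P$, by increasing degree. For each monomial of degree at least two, add a state variable with its own control,

$$\dot\nu_i=-\nu_i+M''u_i,$$

starting at the initial value of $\mu_i$. For the other monomials, let $\nu_i$ denote $\mu_i$ itself. The initial state $\iota(x,a)$ is polynomial in $(x,a)$.

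Write $P=\sum p_i\mu_i$. Write each monomial of degree at least two as a product $\mu_{i'}\mu_{i''}$ of monomials of lower degree, and set

$$r=-\Big(\sum_ip_i\nu_i\Big)^2-\sum_{\deg\mu_i\ge2}(\nu_i-\nu_{i'}\nu_{i''})^2.$$

As in Section B.5, the system is confined in a large ball. The problem is linear-quartic. The distance between two trajectories with the same control, disturbance and noise does not increase, so $V$ is Lipschitz.

If $a\le g(x)$ and $M''$ is large, the controller can keep $P=0$ and $\nu_i=\mu_i$. Since $r\le0$, we obtain $V(\iota(x,a))=0$.

Now let $a>g(x)$. By induction on the degree, $|\nu_i-\mu_i|\le C\sqrt{-r}$ on the ball. Hence $P^2\le-Cr$. Let $n$ be the least integer with $a-g(x)>C_22^{-n}$. Then $F_n$ is certain, and Lemma 5 gives $\mathbb P(G_n^c)\ge1/4$. By the Cauchy-Schwarz inequality,

$$V(\iota(x,a))\le-c\,e^{-\lambda C_3n}\,\frac{4^{-C_3n}}{C_3n}\le-c'\,(a-g(x))^{C}.\qquad\square$$

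*Promise problems.* The same construction gives (3) for a promise problem in $\mathcal C_{\rm sto}$, as announced in Section A.2. Take $m=1$, $x=x_w$ and $a=0$, and change the verifier as follows. At stage $n$ it reads $x$ with $c_1=2^{2n+5}$. If $\hat x$ lies in an interval $J_{w'}$ with $w'$ of length $n$, it runs the machine of the promise problem on $w'$. Otherwise it passes to the next stage.

Even with tolerance 2, the machine is run exactly once, at the stage $n$ equal to the length of $w$, and on the word $w$. On a positive instance the prover continues forever, so $V=0$. On a negative instance this stage satisfies (V3), and the proof of Lemma 5 gives $\mathbb P(G_n^c)\ge1/4$. Hence $V\le-2^{-Cn}$. This proves that (b) implies (c) in Corollary 2 for promise problems too.

## References

Arora, S. & Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.

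Asarin, E. & Bouajjani, A. (2001). Perturbed Turing machines and hybrid systems. In *IEEE Symposium on Logic in Computer Science*.

Bournez, O., Gozzi, R., Graça, D. S., & Pouly, A. (2023). A continuous characterization of PSPACE using polynomial ordinary differential equations. *Journal of Complexity*, *77*.

Bournez, O., Graça, D. S., & Pouly, A. (2017). Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *Journal of the ACM*, *64*.

Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, *138*.

Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, *28*.

Chow, C.-S. & Tsitsiklis, J. N. (1989). The complexity of dynamic programming. *Journal of Complexity*, *5*.

Fortnow, L. & Lund, C. (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, *113*.

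Gaubert, S., McEneaney, W., & Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. In *IEEE Conference on Decision and Control*. arXiv:1109.5241.

Grohs, P. & Herrmann, L. (2021). Deep neural network approximation for high-dimensional parabolic Hamilton-Jacobi-Bellman equations. arXiv:2103.05744.

Hochman, M. & Meyerovitch, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, *171*.

Kawamura, A. (2010). Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, *19*.

Łojasiewicz, S., Jr. & Sussmann, H. J. (1985). Some examples of reachable sets and optimal cost functions that fail to be subanalytic. *SIAM Journal on Control and Optimization*, *23*.

Lu, J., Shen, Z., Yang, H., & Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, *53*.

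Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, *191*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Munos, R. (2000). A study of reinforcement learning in the continuous case by the means of viscosity solutions. *Machine Learning*, *40*, 265–299.

Papadimitriou, C. H. & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, *12*.

Rubel, L. A. (1981). A universal differential equation. *Bulletin of the American Mathematical Society*, *4*.

Sager, S., Bock, H. G., & Diehl, M. (2012). The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, *133*.

Soner, H. M. (1986). Optimal control with state-space constraint I. *SIAM Journal on Control and Optimization*, *24*.

Wang, T., Herbert, S., & Gao, S. (2023). Fractal landscapes in policy optimization. *Advances in Neural Information Processing Systems*, *36*.

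Zelikin, M. I., Lokutsievskii, L. V., & Hildebrand, R. (2017). Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side. *Journal of Mathematical Sciences*, *221*.
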